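# Exact minimaxity thresholds for boundary supported priors in discrete models with a convex zero-count probability

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider a vector of counts that is degenerate at zero when θ = 0, and the estimation of an increasing function γ(θ) under the constraint θ ∈ [0, m]. Suppose that the probability of observing only zeros is a decreasing convex function of γ(θ). We show that the equalizer Bayes rule for a boundary supported prior is then minimax if and only if its risk has nonpositive slope at the origin. This removes both third derivative conditions from a theorem of Jafari Jozani and Marchand. It also extends that theorem from squared error to all power losses with p ≥ 2 and all LINEX losses with a > 0. The criterion fails for 1 < p < 2 and for a < 0. For squared error we also give an exact criterion when the zero-count probability is concave, or convex and then concave. In smooth convex models with a common support, other than the affine case, we show that the lower atom of the least favourable prior under squared error moves into the interior just past the threshold. For a Poisson mean and n observations, this determines the minimax estimator for nm ≤ 7/4, whereas the boundary prior covers only nm ≤ 0.9129….

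*Keywords:* Minimax estimation, restricted parameter space, least favourable prior, discrete distributions, power loss, LINEX loss, Binomial variance, Poisson mean.

*MSC:* primary 62C20; 62C10; 62F10; 62F30

## 1 Introduction

Minimax estimators of a bounded parameter are seldom available in closed form (see the review by Marchand and Strawderman, 2004). The main exception occurs on short intervals, where a prior on the two endpoints is often least favourable. It is then natural to ask exactly how long the interval may be, and what replaces that prior afterwards.

We study these questions for count data **X** whose distribution is degenerate at **0** when θ = 0. The estimand is $z=\gamma(\theta)\in[0,c]$, where $c=\gamma(m)$. An estimate $d$ incurs the loss $\rho(d-z)$, where ρ is either

**(A)** a power loss, $\rho(t)=|t|^p$ with $p>1$; or

**(B)** a LINEX loss, $\rho(t)=e^{at}-at-1$ with $a\neq0$.

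Through the correspondence $\delta\mapsto\gamma^{-1}(\delta)$, all results carry over to the estimation of θ under the loss $\rho(\gamma(d)-\gamma(\theta))$.

Work on boundary supported priors goes back to Casella and Strawderman (1981), who counted sign changes, and Zinzius (1981), who used convexity of the risk. Sufficient conditions for convex losses were obtained by Eichenauer-Herrmann and Fieger (1992) and Boratyńska (2005). Wan, Zou and Lee (2000) treated a Poisson mean on a small interval under LINEX loss. Larger intervals were studied analytically and numerically by Johnstone and MacGibbon (1992) for a Poisson mean under normalized squared error, and by Marchand and MacGibbon (2000) for a Binomial proportion. Dytso et al. (2022) bound the number of atoms needed when the sample space is finite.

The closest result to ours is Theorem 1 of Jafari Jozani and Marchand (2007), which builds on Marchand and Parsian (2006) and is the strongest general result we know in this setting. Write $g(z)=P_\theta(\mathbf X=\mathbf 0)$. They consider squared error and the class $\mathcal C_\gamma$ defined by
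$$g'\le0,\qquad g'(0)<0,\qquad g''\ge0,\qquad g'''\le0 .$$
They prove that the boundary equalizer rule $\delta^*$ is minimax if $c\le c_0\wedge c_1$, and only if $c\le c_0$. Here $c\le c_0$ means that the risk of $\delta^*$ has nonpositive slope at 0, and $[0,c_1]$ is the largest interval on which $3g''(z)+zg'''(z)\ge0$. The range $c_1<c\le c_0$ is left undecided, and $c_0/c_1$ can be arbitrarily large (Example 1).

We obtain three results.

1. The slope condition is necessary and sufficient whenever $(1-g(z))/z$ is nonincreasing, and in particular when $g$ is convex. This holds under (A) for $p\ge2$ and under (B) for $a>0$, and it fails for every other loss in these two families (Theorem 1).
2. Under squared error, if $g$ is continuously differentiable and is first convex and then concave, the slopes of the risk at the two endpoints decide minimaxity (Theorem 2). Thus either of the hypotheses $g''\ge0$ and $g'''\le0$ gives an exact criterion without the other.
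3. Under squared error and regularity conditions, the least favourable prior for $c$ slightly above $c_0$ is supported on $\{b,c\}$ with $0<b<c$. For a Poisson mean this holds up to $nm=7/4$ (Theorem 3).

The proofs of the first two results do not study the curvature of the risk of $\delta^*$. They compare that risk, point by point, with the functions obtained by replacing $g$ with a straight line. Section 2 contains the theorems and Section 3 gives applications. Two longer arguments are placed in the Appendix.

## 2 Definitions, preliminary results and theorems

Let $\mathbf X=(X_1,\dots,X_n)$ have nonnegative integer components, which may be dependent. The parameter ranges over an interval Θ containing its left endpoint 0. The function γ is continuous and strictly increasing with $\gamma(0)=0$, and we index the model by $z=\gamma(\theta)$. Throughout, $g$ is continuous and nonincreasing, $g(0)=1$, and $0<g(z)<1$ for $z>0$. We put
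$$h=1-g,\qquad \mu=h(c)/c .$$

**Definition 1** *The class $\mathcal S_\gamma$ consists of the families for which $h(z)/z$ is nonincreasing in $z>0$ and $\lambda=h'(0)=\lim_{z\downarrow0}h(z)/z$ is finite.*

Every convex $g$ with finite slope at 0 qualifies, so $\mathcal C_\gamma\subset\mathcal S_\gamma$.

Let $y\in(0,c)$ be the unique solution of
$$\rho(y)=g(c)\,\rho(y-c). \tag{1}$$
Define $\delta^*(\mathbf 0)=y$ and $\delta^*(\mathbf x)=c$ for $\mathbf x\ne\mathbf 0$. The risk of $\delta^*$ is
$$R(z)=\rho(y-z)+h(z)D(z),\qquad D(z)=\rho(c-z)-\rho(y-z). \tag{2}$$
We have $D(0)>0>D(c)$ and $R(0)=R(c)=V$, where $V=\rho(y)$. Under (A),
$$y=\frac{cs}{1+s},\qquad s=g(c)^{1/p}. \tag{3}$$

The first lemma is the standard criterion for such rules. We include a proof because we rely on both directions.

**Lemma 1** *The rule $\delta^*$ is Bayes for a prior on $\{0,c\}$. It is minimax if and only if $R\le V$ on $[0,c]$, and in that case the prior is least favourable.*

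**Proof.** Give 0 the mass $\omega\in(0,1)$ determined by $\omega\rho'(y)+(1-\omega)g(c)\rho'(y-c)=0$. Since ρ is convex, $\delta^*$ is Bayes, and its Bayes risk is $V$. This proves sufficiency.

Conversely, suppose that $\bar R=\max R>V$. Choose $0<\alpha<\beta<c$ such that $R\le(\bar R+V)/2$ outside $[\alpha,\beta]$. Replace the estimate $c$ by $c-\varepsilon>\beta$. Since $h>0$ on $[\alpha,\beta]$, the risk strictly decreases there, and for small ε it stays below $\bar R$ elsewhere. By continuity the maximum risk has decreased. ∎

The same argument shows that $\delta^*$ is never minimax if $g(c)=0$ (so that $y=0$) or if $\lambda=\infty$. Excluding these two cases therefore loses nothing.

For a family in $\mathcal S_\gamma$, formula (2) gives
$$R'(0)=\rho'(y)\{T(c)-1\},\qquad T(c)=\lambda\,\frac{\rho(c)-\rho(y)}{\rho'(y)} . \tag{4}$$

**Lemma 2** *For a family in $\mathcal S_\gamma$, under (A) or under (B) with $a>0$, the function $T$ is continuous and strictly increasing, with $T(0+)=0$. Hence $T(c)\le1$ if and only if $c\le c_0$, where $c_0=\sup\{c:T(c)\le1\}>0$.*

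**Proof.** Continuity follows from (1). Write $y=c\tau$. Then
$$\frac{\rho(c\tau)}{\rho(c\tau-c)}=g(c),\qquad T(c)=\lambda c\int_\tau^1\frac{\rho'(cu)}{\rho'(c\tau)}\,du .$$
For fixed $\tau\le u$, both ratios are nondecreasing in $c$. Under (A) they are constant. Under (B) with $a>0$, the first is nondecreasing because $\rho(t)/t^2=a^2\int_0^1(1-u)e^{aut}du$ increases in $t$. The second is nondecreasing because $c\,\partial_c\log\rho'(cu)=acu/(1-e^{-acu})$ increases in $u$.

The first ratio strictly increases in τ and $g$ is nonincreasing, so τ is a nonincreasing function of $c$. The integral decreases in τ. It is therefore a positive nondecreasing function of $c$, and the assertions follow. ∎

We now replace $h$ in (2) by a line through the origin, and set
$$R_\kappa(z)=\rho(y-z)+\kappa zD(z).$$

**Lemma 3** *Assume (A) with $p\ge2$, or (B) with $a>0$. If $\kappa\ge\mu$ and $\kappa D(0)\le\rho'(y)$, then $R_\kappa(z)\le V$ for every $z\in[0,c]$ with $\kappa z\le1$.*

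**Proof.** The hypotheses give
$$R_\kappa(0)=V,\qquad R_\kappa'(0)\le0,\qquad R_\kappa(c)=V+(\kappa-\mu)cD(c)\le V. \tag{5}$$
For $p=2$, $D$ is affine. So $(R_\kappa(z)-V)/z$ is an affine function that is nonpositive at both endpoints, and the result follows. The case $p>2$ is proved in Section 4.1.

Under (B), put $B=e^{ac}-e^{ay}$. Then $R_\kappa(z)$ is the sum of $e^{-az}(e^{ay}+\kappa Bz)$ and an affine function, so
$$e^{az}R_\kappa''(z)=a^2e^{ay}-2a\kappa B+a^2\kappa Bz. \tag{6}$$
For $a>0$ the right side increases in $z$. Thus $R_\kappa$ is concave on $[0,z_1]$ and convex on $[z_1,c]$ for some $z_1\in[0,c]$. We conclude as Marchand and Parsian (2006) do for risks of this shape. The first two relations in (5) give $R_\kappa\le V$ on $[0,z_1]$. Convexity and the third relation then give it on $[z_1,c]$. ∎

**Theorem 1**

*(a) For a family in $\mathcal S_\gamma$, under (A) with $p\ge2$ or (B) with $a>0$, the rule $\delta^*$ is minimax if and only if $T(c)\le1$, that is, if and only if $\gamma(m)\le c_0$. Under (A) this condition reads*
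$$\lambda c\le\frac{p\,s^{p-1}(1+s)}{(1+s)^p-s^p},\qquad s=g(c)^{1/p}. \tag{7}$$

*(b) Under (A) with $1<p<2$, and under (B) with $a<0$, the criterion fails already for one Bernoulli(θ) observation and $\gamma(\theta)=\theta$. For some $c\in(0,1)$ we have $T(c)\le1$ although $\delta^*$ is not minimax.*

**Proof.** (a) If $T(c)>1$, then $R'(0)>0$, and $\delta^*$ is not minimax by Lemma 1.

Suppose that $T(c)\le1$. Fix $z\in(0,c]$ and take $\kappa=h(z)/z$. Then $\mu\le\kappa\le\lambda$, $\kappa z\le1$, and $\kappa D(0)\le\lambda D(0)\le\rho'(y)$. Lemma 3 gives $R(z)=R_\kappa(z)\le V$, so Lemma 1 applies. Substituting (3) into (4) gives (7).

(b) Here $h(z)=z$ and $\lambda=1$. Let $1<p<2$, so that $c=1-s^p$. At $s=1/2$, strict inequality in (7) is equivalent to
$$(1-2^{-p})(3^p-1)<3p .$$
This holds because $1-2^{-p}<3/4$ and, by convexity, $3^p-1<4p$. Hence $T(c)<1$ for some $s<1/2$. For that $s$ we have $y<c/3$, and therefore
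$$R\Big(\frac{c+y}2\Big)=\Big(\frac{c-y}2\Big)^p>y^p=V. \tag{8}$$

Now let $a<0$. As $c\downarrow0$ we have $y/c\to1/2$ and $T(c)\to0$. As $c\uparrow1$ we have $y\to0$ and $T(c)\to\infty$. Choose $c$ with $T(c)=1$. Since $R'(0)=0$ and $R(0)=R(c)$, two applications of Rolle's theorem give $R''(\xi)=0$ for some $\xi\in(0,c)$. Here $R=R_1$ and $B<0$, so the right side of (6) is strictly decreasing. Thus $R''>0$ on $[0,\xi)$, and $R(\xi)>V$. ∎

For $p=2$, the right side of (7) is $2s(1+s)/(1+2s)$, and $c_0$ is the constant of Jafari Jozani and Marchand (2007). Their necessary condition is therefore always sufficient. The gain can be large even when $g$ is completely monotone.

**Example 1** *(a Poisson mixture)* Let $X$ be Poisson(θ) with probability $1-\varepsilon$ and Poisson(θ/ε) with probability ε. Take $\gamma(\theta)=\theta$ and $p=2$. Then $g(z)=(1-\varepsilon)e^{-z}+\varepsilon e^{-z/\varepsilon}$ and $\lambda=2-\varepsilon$. At $z=4\varepsilon$,
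$$3g''(z)+zg'''(z)<3-e^{-4}/\varepsilon .$$
So $c_1\le4\varepsilon$ whenever $\varepsilon<e^{-4}/3$. On the other hand, $g(c)\ge1-\lambda c$, so $s\ge1/2$ and (7) holds at $c=3/(4\lambda)$. Hence $c_0>3/8$ for every ε, while $c_0\wedge c_1\to0$ as $\varepsilon\downarrow0$.

When $g$ is not convex, the upper endpoint can become the decisive one.

**Theorem 2** *Consider squared error loss, and let $s=\sqrt{g(c)}$. Suppose that $g$ is continuously differentiable on $[0,c]$, convex on $[0,z_1]$ and concave on $[z_1,c]$, for some $z_1\in[0,c]$. Then $\delta^*$ is minimax if and only if*
$$-c\,g'(0)\le\frac{2s(1+s)}{1+2s}\qquad\text{and}\qquad -c\,g'(c)\le2s^2(1+s). \tag{9}$$
*If $g$ is concave on $[0,c]$, the second inequality alone is necessary and sufficient.*

**Proof.** By (2) and (3), the inequalities (9) say that $R'(0)\le0$ and $R'(c)\ge0$. They are necessary by Lemma 1.

Let $\lambda=h'(0)$ and $\nu=h'(c)$. Since $h'$ is first nonincreasing and then nondecreasing, $\mu\le\lambda\vee\nu$. We claim that $\ell_1\le h\le\ell_0$ on $[0,c]$, where
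$$\ell_0(z)=(\lambda\vee\mu)z,\qquad \ell_1(z)=h(c)-(\nu\vee\mu)(c-z).$$
Suppose that $h(z)/z>\lambda\vee\mu$ for some $z$. Then $h'(\xi)=h(z)/z>h'(0)$ for some $\xi<z$, which forces $\xi>z_1$. Hence $h'\ge h(z)/z$ on $[z,c]$, and so $\mu\ge h(z)/z$, a contradiction. The lower bound follows by applying the same argument to $h(c)-h(c-z)$.

The polynomial $R_\mu$ has degree at most two and equals $V$ at 0 and $c$. Thus $R_\mu'(c)=-R_\mu'(0)$, and
$$R'(0)=R_\mu'(0)+(\lambda-\mu)D(0),\qquad R'(c)=-R_\mu'(0)+(\nu-\mu)D(c). \tag{10}$$
Assume (9). Since $\lambda\ge\mu$ or $\nu\ge\mu$, one of the identities (10) gives $R_\mu'(0)\le0$. Hence $R_\mu\le V$ on $[0,c]$.

Put $Q_i(z)=(y-z)^2+\ell_i(z)D(z)$, so that $R\le Q_0\vee Q_1$. If $\lambda\le\mu$, then $Q_0=R_\mu\le V$. Otherwise $Q_0(0)=V$, $Q_0'(0)=R'(0)\le0$ and $Q_0(c)\le V$. These imply $Q_0\le V$, because $Q_0$ has degree at most two. Likewise, either $Q_1=R_\mu$, or else $Q_1(c)=V$, $Q_1'(c)=R'(c)\ge0$ and $Q_1(0)\le V$. In both cases $Q_1\le V$, and Lemma 1 gives minimaxity.

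If $g$ is concave, then $\lambda\le\mu\le\nu$, and (10) gives $R'(0)\le-R'(c)$. This proves the last assertion. ∎

We turn to the range $c>c_0$, where the solution depends on the whole model and not only on $g$. Let $f_z$ be the probability function of **X**, $R(z,\delta)$ the squared error risk of δ, and $V_c$ the minimax risk on $[0,c]$.

**Lemma 4** *Consider squared error loss. Suppose that the $f_z$ with $z>0$ have a common support $\mathcal X$, and that $z\mapsto f_z\in\ell^1(\mathcal X)$ is continuous. Then a least favourable prior exists, and the minimax estimator $\delta_c$ is unique. Every least favourable prior is nondegenerate, has posterior mean $\delta_c$, and is carried by*
$$K_c=\{z\in[0,c]:R(z,\delta_c)=V_c\}.$$
*If such a prior is carried by $\{0,c\}$, then $\delta_c=\delta^*$. If $K_c$ has two points, the least favourable prior is unique.*

**Proof.** Estimators may be truncated to $[0,c]$. The set $[0,c]^{\mathcal X}$ with the product topology, and the set of priors with the weak topology, are compact and convex. The integrated risk is continuous, convex in the estimator and affine in the prior. By the minimax theorem (Sion, 1958), such a function has a saddle point. So every minimax estimator is Bayes for every least favourable prior, and has risk $V_c$ almost surely under that prior.

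Since $V_c\ge y^2>0$, the prior is not a point mass. It therefore gives positive marginal probability to every point of $\mathcal X$, and its posterior mean is the only Bayes rule. For a prior on $\{0,c\}$, this rule equals $c$ away from **0** and has equal risks at 0 and $c$, so it is $\delta^*$. Finally, the posterior mean at **0** determines the weights of a prior on two given points. ∎

**Theorem 3** *Consider squared error loss.*

*(a) Take a family in $\mathcal S_\gamma$ for which $c_0$ is interior to $\gamma(\Theta)$ and $g$ is not affine on $[0,c_0]$. Suppose that the $f_z$ with $z>0$ have a common support $\mathcal X$, and that $z\mapsto f_z\in\ell^1(\mathcal X)$ is twice continuously differentiable on $\gamma(\Theta)$. Then there is $c_2>c_0$ such that, for $c_0<c<c_2$, the least favourable prior is unique and has support $\{b,c\}$ with $0<b<c$. Moreover, $b\to0$ as $c\downarrow c_0$.*

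*(b) For $n$ independent Poisson(θ) observations and $\gamma(\theta)=\theta$, the least favourable prior is unique and has support $\{b,m\}$ with $0<b<m$ whenever $nc_0<nm\le7/4$. Here $nc_0=0.9129\ldots$.*

*In both cases the unique minimax estimator is*
$$\delta_c(\mathbf x)=\frac{\omega b f_b(\mathbf x)+(1-\omega)c f_c(\mathbf x)}{\omega f_b(\mathbf x)+(1-\omega)f_c(\mathbf x)},$$
*where $(b,\omega)$ is the unique maximizer over $(0,c)\times(0,1)$ of*
$$(c-b)^2\sum_{\mathbf x}\frac{\omega(1-\omega)f_b(\mathbf x)f_c(\mathbf x)}{\omega f_b(\mathbf x)+(1-\omega)f_c(\mathbf x)} . \tag{11}$$

**Proof.** Expression (11) is the Bayes risk of the prior with masses ω and $1-\omega$ at $b$ and $c$. So the final assertion follows from (a), (b) and Lemma 4. Part (b) is proved in Section 4.2.

For (a), let $\delta^*,y,D,R,V$ and μ refer to the interval $[0,c_0]$. The assumptions give $T(c_0)=1$ and $\mu<\lambda$. Write
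$$R(z)-V=zF(z,h(z)/z),\qquad F(z,\kappa)=z-2y+\kappa D(z).$$
The function $F$ is affine in each variable, and $F(0,\lambda)=F(c_0,\mu)=0$. Since $D(0)>0>D(c_0)$, we also have $F(0,\mu)<0$ and $F(c_0,\lambda)<0$. Hence $R<V$ on $(0,c_0)$.

Near 0, where $D>0$,
$$R(z)-V\le zF(z,\lambda)=z^2F(c_0,\lambda)/c_0 .$$
Just below $c_0$, where $D<0$,
$$R(z)-V\le zF(z,\mu)=z(1-z/c_0)F(0,\mu).$$
Since $R'(0)=0$, these bounds give $R''(0)<0$ and $R'(c_0)>0$. Extend $R$ beyond $c_0$ as the risk of the same estimator. For all small $\eta>0$,
$$R''<0\ \text{on }[0,\eta],\qquad R<V\ \text{on }[\eta,c_0-\eta],\qquad R'>0\ \text{on }[c_0-\eta,c_0+\eta]. \tag{12}$$

Now let $c\downarrow c_0$. Then $V\le V_c\le\max_{[0,c]}R\to V$. By bounded convergence, every pointwise limit point of $\delta_c$ is minimax on $[0,c_0]$. It therefore equals $\delta^*$, by Theorem 1 and Lemma 4. By compactness, $\delta_c\to\delta^*$ pointwise.

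With $\langle\cdot,\cdot\rangle$ denoting summation over $\mathcal X$, we have
$$R(z,\delta)=\langle\delta^2,f_z\rangle-2z\langle\delta,f_z\rangle+z^2 .$$
Uniformly bounded functions that converge pointwise converge, as linear functionals, uniformly on compact subsets of $\ell^1$. The sets $\{\partial_z^jf_z:0\le z\le c_0+\eta\}$, $j=0,1,2$, are compact. Therefore $R(\cdot,\delta_c)\to R$ in $C^2[0,c_0+\eta]$.

Consequently (12) holds for $R(\cdot,\delta_c)$ when $c$ is close to $c_0$. Since $V_c\ge V$, the set $K_c$ then contains at most one point $b$ of $[0,\eta]$ and no other point except $c$. By Lemma 4, both points carry mass and the prior is unique. If $b=0$, the boundary rule for $[0,c]$ would be minimax, contrary to Theorem 1. Finally, $b\to0$ because η can be taken arbitrarily small. ∎

We do not claim that 7/4 is the largest possible constant in (b).

## 3 Applications

To apply Theorems 1 and 2, it is enough to examine the sign of $g''$. The loss is squared error except in Example 2.

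**Example 2** *(Binomial, Poisson and Negative Binomial models)*
The zero-count probabilities $(1-\theta)^n$, $e^{-n\theta}$ and $(1+\theta/\alpha)^{-n\alpha}$ are decreasing and convex in θ. If γ is convex with $\gamma'(0)>0$, then $\gamma^{-1}$ is concave, so $g$ is convex and λ is finite. Theorem 1 gives the exact threshold for every such γ, every $p\ge2$ and every $a>0$.

For a Poisson mean under (A) with $p\ge2$, $\delta^*$ is minimax if and only if $nm\le t_p$, where $t_p$ solves
$$t=\frac{p\,s^{p-1}(1+s)}{(1+s)^p-s^p},\qquad s=e^{-t/p}.$$
Numerically, $t_2\approx0.91$ (the value of Marchand and Parsian, 2006), $t_3\approx0.65$ and $t_4\approx0.44$.

For a Poisson mean under (B), the problem of Wan, Zou and Lee (2000), the exact condition when $a>0$ is
$$n\{e^{am}-e^{ay}-a(m-y)\}\le a(e^{ay}-1),$$
with $y$ given by (1).

**Example 3** *(a non-zero count among k future observations)*
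Let the $X_i$ be independent and identically distributed, with $P_\theta(X_1=0)$ continuous and strictly decreasing from 1. Take $\gamma(\theta)=1-P_\theta(X_1=0)^k$. Then $g(z)=(1-z)^r$ with $r=n/k$, and the family belongs to $\mathcal C_\gamma$ only when $r=1$ or $r\ge2$. Theorems 1 and 2 cover every $r$. With $s=(1-c)^{r/2}$, the rule $\delta^*$ is minimax if and only if
$$rc\le\frac{2s(1+s)}{1+2s}\quad\text{when } r\ge1,\qquad\qquad rc\le2(1-c)(1+s)\quad\text{when } r\le1 .$$

**Example 4** *(Binomial variance, for every sample size)*
Take $n$ independent Bernoulli(θ) observations, $\gamma(\theta)=\theta(1-\theta)$ and $m<1/2$. Jafari Jozani and Marchand (2007) obtained an exact condition for $n\ge5$ and a sufficient one for $n=4$.

With $t=1-\theta$ we have $-g'(z)=nt^{n-1}/(2t-1)$. Its derivative in $t$ has the sign of $(2n-4)t-(n-1)$. Hence $g$ is concave for $n\le3$, and is first convex and then concave for $n\ge4$. By Theorem 2, for every $n\ge1$, $\delta^*$ is minimax if and only if
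$$nm(1-m)\le\frac{2s(1+s)}{1+2s}\qquad\text{and}\qquad\frac{nm}{1-2m}\le2(1+s),$$
where $s=(1-m)^{n/2}$. For $n=1$ this is $m\le7/16$, and for $n=2$ it is $m\le(3-\sqrt5)/2$. For $n=3$ and $n=4$ the thresholds are approximately 0.336 and 0.271.

The last example shows that Theorem 2 needs a restriction on the shape of $g$.

**Example 5** *(Poisson standard deviation)*
For one Poisson(θ) observation and $\gamma(\theta)=\sqrt\theta$, the function $g(z)=e^{-z^2}$ is first concave and then convex. Take $m=1.4$, so that $s=e^{-0.7}\in(0.4,0.5)$. Both inequalities in (9) hold, because $g'(0)=0$ and $m<1+s$. However, $s<1/2$, so (8) shows that $\delta^*$ is not minimax.

## 4 Appendix

### 4.1 Proof of Lemma 3 for power losses

Let $p\ge2$ and $r=p-1$. By scaling we may take $c=1$. Then $y=s/(1+s)\le1/2$, $\mu=1-s^p$, $V=y^p$ and $D(0)=1-y^p$. Put
$$M(s)=(1+s)^p-s^p=\frac{D(0)}{D(y)} .$$
The hypotheses of Lemma 3 give $\mu D(0)\le py^r$. Dividing by $(1-y)^p$, we obtain
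$$(1-s^p)M(s)\le p\,s^r(1+s). \tag{13}$$

**Lemma 5** *If $p\ge2$ and $s\in(0,1)$ satisfies (13), then $M(s)\ge2^r$.*

**Proof.** We first show that $s\ge r/p$. By Jensen's inequality, $M(s)=p\int_s^{s+1}u^r\,du\ge p(s+\frac12)^r$. So (13) implies
$$(1-s^p)\Big(1+\frac1{2s}\Big)^r\le1+s. \tag{14}$$
Suppose that $s<r/p$. Bernoulli's inequality gives $(r/p)^r=(1+1/r)^{-r}\le1/2$. Hence
$$(r/p)^p\le\frac r{2p},\qquad 1-s^p>\frac{p+1}{2p}.$$
Using Bernoulli's inequality again, together with $\log(3/2)>1/3$,
$$\Big(1+\frac1{2s}\Big)^r>\Big(\frac32\Big)^r\Big(1+\frac1{3r}\Big)^r\ge2\Big(\frac32\Big)^{p-2}\ge\frac{2(p+1)}3 .$$
The left side of (14) therefore exceeds
$$\frac{(p+1)^2}{3p}=1+\frac rp+\frac{(p-2)^2}{3p}>1+s,$$
which is a contradiction.

Since $M$ is increasing, it follows that
$$2^{-p}M(s)\ge2^{-p}M(r/p)=\Big(1-\frac1{2p}\Big)^p-2^{-p}\Big(\frac rp\Big)^p .$$
The first term is at least $9/16$, because $(1-\frac1{2p})^{p/2}\ge\frac34$. The second is at most $2^{-p}r/(2p)$. This is at most $1/16$, because $2r/p\le1+(p-2)/2\le2^{p-2}$. Thus $2^{-p}M(s)\ge1/2$. ∎

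*The interval $[0,y]$.* Here $D(z)=p\int_y^1(u-z)^r\,du$, so $D^{1/r}$ is convex by Minkowski's inequality. Lemma 5 says that $D(y)^{1/r}\le\frac12D(0)^{1/r}$. Consequently
$$D(z)\le D(0)\Big(1-\frac z{2y}\Big)^r .$$
From $\kappa D(0)\le py^r$ and Jensen's inequality,
$$\kappa zD(z)\le pz\Big(y-\frac z2\Big)^r\le p\int_0^z(y-t)^r\,dt=y^p-(y-z)^p .$$
Hence $R_\kappa\le V$ on all of $[0,y]$.

*The interval $[y,1]$.* Both $z-y$ and $1-z$ lie in $[0,1-y]$. When $\kappa z\le1$, we therefore have
$$R_\kappa(z)=(1-\kappa z)(z-y)^p+\kappa z(1-z)^p\le Q(z),$$
where
$$Q(z)=(1-y)^{p-2}\{(1-\kappa z)(z-y)^2+\kappa z(1-z)^2\}.$$
The cubic terms cancel, so $Q$ has degree at most two. By the previous case, by (5), and because $y\le1/2$,
$$Q(y)=R_\kappa(y)\le V,\qquad Q(1)=R_\kappa(1)\le V,\qquad Q(0)=(1-y)^{p-2}y^2\ge V .$$
If $Q$ is convex, the first two relations give $Q\le V$ on $[y,1]$. If $Q$ is concave, then $Q(0)\ge Q(y)$ forces $Q$ to be nonincreasing on $[y,1]$, and again $Q\le V$ there. ∎

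### 4.2 Proof of Theorem 3(b)

The argument ends by counting sign changes, in the tradition of Casella and Strawderman (1981). Dytso, Barletta and Shamai (2021) use such a count for the Poisson kernel in a channel capacity problem.

By sufficiency and rescaling we may take $n=1$ and $c_0<c\le7/4$. In particular $c>3/4$. Let δ be the minimax estimator, with values $d_0,d_1,\dots$ in $[0,c]$, and write $V_c=v^2$ with $v>0$. Expanding the risk gives
$$e^z\{R(z,\delta)-v^2\}=\sum_{x\ge0}u_x\frac{z^x}{x!},\qquad u_x=d_x^2-2xd_{x-1}+x(x-1)-v^2, \tag{15}$$
where the term $2xd_{x-1}$ is absent for $x=0$.

*Step 1: $u_0<0$.* We know that $u_0\le0$, so suppose that $u_0=0$. Then $d_0=v$. Since (15) is nonpositive near 0, we also have $u_1\le0$, that is,
$$d_1\le w:=\sqrt{2v+v^2}.$$
Let $\tilde\delta$ be the estimator with values $v,\ w\wedge c,\ c,\ c,\dots$. We show that $\tilde\delta$ is minimax. Since $\delta\le\tilde\delta\le c$, we have $R(c,\tilde\delta)\le R(c,\delta)\le v^2$. Explicitly,
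$$(c-v)^2+c\,(c-w)_+^2\le e^cv^2. \tag{16}$$

We claim that $v\ge0.32c$. Otherwise, dividing (16) by $c^2$ gives
$$\psi(c):=0.4624+\big(\sqrt c-\sqrt{0.64+0.1024c}\,\big)_+^2<0.1024\,e^c .$$
The function ψ is nondecreasing. Evaluating ψ at the left end and $e^c$ at the right end of each interval below gives a contradiction.

| range of $c$ | lower bound for $\psi(c)$ | upper bound for $0.1024e^c$ |
|---|---|---|
| $[0,\ 1.5]$ | 0.4624 | 0.459 |
| $[1.5,\ 1.7]$ | 0.573 | 0.561 |
| $[1.7,\ 1.75]$ | 0.623 | 0.590 |

Let $\tilde u_x$ be the coefficients in (15) for $\tilde\delta$, with the same $v$. By construction, $\tilde u_0=0$ and $\tilde u_1\le0$. Next,
$$\tilde u_2=c^2-4(w\wedge c)+2-v^2 .$$
If $w\ge c$, then $\tilde u_2\le c^2-4c+2<0$. If $w<c$, the bound $v\ge0.32c$ gives
$$\tilde u_2\le2+0.8976c^2-4\sqrt{c(0.64+0.1024c)} .$$
The right side is convex in $c$, since the geometric mean of two positive affine functions is concave. It is less than $-0.42$ at $c=3/4$ and less than $-0.04$ at $c=7/4$. Thus $\tilde u_2<0$ in both cases.

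For $x\ge3$ we have $\tilde u_x=(x-c)^2-x-v^2$, which increases to infinity. So there is an index $k$ with $\tilde u_x\le0$ for $x<k$ and $\tilde u_x>0$ for $x\ge k$. It follows that $z^{-k}\sum_x\tilde u_xz^x/x!$ is nondecreasing in $z>0$. It is nonpositive at $z=c$ by (16). Hence $R(z,\tilde\delta)\le v^2$ on $[0,c]$, and $\tilde\delta$ is minimax.

By uniqueness $\delta=\tilde\delta$, so $d_2=c$. Under a least favourable prior, the posterior given $X=2$ is then concentrated at $c$. That prior is therefore carried by $\{0,c\}$. By Lemma 4, $\delta^*$ is minimax, which contradicts Theorem 1. This proves that $u_0<0$, and so $0\notin K_c$.

*Step 2: counting zeros.* Comparison with the constant estimator $c/2$ gives $v^2\le c^2/4\le49/64$. The posterior mean $d_x$ is nondecreasing in $x$, by the Cauchy–Schwarz inequality. For $x\ge4$, therefore,
$$u_x\ge(x-d_{x-1})^2-x-v^2\ge\Big(x-\frac74\Big)^2-x-\frac{49}{64}\ge\frac{17}{16}-\frac{49}{64}>0 .$$
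Since $u_0<0$, the number of sign changes in $(u_x)$ is odd and at most four. It is thus at most three.

By Descartes' rule for power series (Pólya and Szegő, 1976, Part Five, Chapter 1), a real entire function has no more positive zeros, counted with multiplicity, than its coefficient sequence has sign changes. Each point of $K_c\cap(0,c)$ is a zero of (15) of multiplicity at least two, so there is at most one such point.

By Lemma 4, $K_c$ has at least two points, and $0\notin K_c$ by Step 1. Hence $K_c=\{b,c\}$ with $0<b<c$. By Lemma 4 again, both points carry mass and the least favourable prior is unique. ∎
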